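# Information bounds for extremogram estimation of Brown-Resnick processes based on dense station networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised least squares estimators built on the extremogram are asymptotically normal when a Brown-Resnick process is recorded at fixed stations over a growing period. We ask how far their variance can be reduced by adding stations in the same bounded region. The parameter is the overall scale of the variogram, the margins are known, and the data tell which of finitely many thresholds each observation exceeds. For one threshold, and variograms that are sums of powers with exponents below 2, no estimator gains more than a constant factor, whatever the network. For a single power with exponent $\alpha\in(0,2)$, $N$ stations in a $q$-dimensional region, and log-thresholds in a bounded range with gaps $g_j$, the gain is at most of order
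$$1+\sum_j\min\{Ng_j,\ g_j^{1-2q/\alpha}\}.$$
For $q\le2$, regular grids and a bounded number of thresholds, a weighted combination of extremogram counts attains this order asymptotically, under the usual bias condition. In that setting the best possible gain is of order $N^{1-\alpha/(2q)}$, and two thresholds suffice to reach it.

## 1 Introduction

Brown-Resnick processes are a standard model for extremes in space and time; see Brown and Resnick (1977) and Kabluchko et al. (2009). Their likelihood is expensive to compute, so they are often fitted through the extremogram of Davis and Mikosch (1009). Buhl and Klüppelberg (2019), cited below as [BK], developed this method for observation areas $\mathcal F\times\mathcal I_n$, where $\mathcal F$ is fixed and $\mathcal I_n$ increases. Their generalised least squares estimator (GLSE) converges at rate $k^{-1/2}$, where $k$ is asymptotically the expected number of exceedances per station.

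In that theory the network $\mathcal F$ enters only through the asymptotic covariance matrix. The same is true of the lags, the weights and the sets $A,B$ that define the extremogram. The matrix is given by infinite series, which do not show how small it can be made. One might expect $N$ well-used stations to reduce the variance by a power of $N$. We determine when this is possible for the scale of the variogram. The results are as follows.

– With a single threshold, the information about the scale is at most a constant times $k$, uniformly over all networks in a bounded region. This covers models (I)–(III) of [BK] with exponents below 2, and the sets $A=B=(\underline A,\infty)$ used there to fit them.

– For a geometrically anisotropic fractional variogram with exponent $\alpha<2$, a band of logarithmic width $g$ between consecutive thresholds adds information of order at most $k\min\{Ng,g^{1-2q/\alpha}\}$. This holds for every sample size, every network and any number of thresholds in a bounded logarithmic range. In particular, fixed intervals $A,B$ never give an unbounded gain.

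– For the same variogram, regular grids on a line or in the plane, and a bounded number of thresholds, the bound is attained up to a constant as $n\to\infty$. This holds for all $\alpha\in(0,2)$, all grid sizes and all band widths.

Later work has weakened the dependence conditions for tail dependence estimators (Oesting and Rapp 2023) and has proposed new variogram estimators for a given set of sites (Hentschel et al. 2026; Hu and Segers 2026). Infill asymptotics for Brown-Resnick processes with exactly observed values are studied in Robert (2020) and Chenavier and Robert (2022). These papers do not bound the information in thresholded data uniformly over networks.

The closest results we know concern rounded diffusions (Delattre and Jacod 1997; Rosenbaum 2009). There the volatility is estimated at rate $\max\{g,N^{-1/2}\}$ from $N$ observations rounded to multiples of $g$. This agrees with our bound for $q=\alpha=1$ and about $1/g$ equal bands. Here the fields are in general not Markov, and stations and thresholds may be placed irregularly. For crossing counts as estimators of roughness, see Feuerverger et al. (1994).

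Several ingredients of the proofs are borrowed. The change of measure in Lemma A.2 reflects the exponential family structure of Hüsler-Reiss models (Ho and Dombry 2019; see also Hentschel et al. 2026, Corollary 4.6). Lemma A.1(b) is a form of the finiteness of the energy constants of Alexander and Stolarsky (1974). Lemma A.3 uses the isometry of the Skorokhod integral (Nualart 2006); Gobet (2001) represents scores by such integrals. The vector field in Lemma A.5 uses multiscale thresholding in the spirit of Donoho and Johnstone (1994). The weights in Section 4 are a form of Richardson extrapolation.

Section 2 describes the model and the data. Section 3 states the lower bounds and their consequences for the GLSE. Section 4 constructs the matching estimator and says what remains open. The technical proofs are collected in an Appendix.

## 2 The model and the thresholded observation scheme

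Let $d=q+w$ with $q,w\ge1$, and write $x=(s,t)\in\mathbb R^q\times\mathbb R^w$. Let $W$ be a centred Gaussian field with $W(0)=0$ and $\operatorname{Var}[W(x)-W(x')]=2\delta(x-x')$. The Brown-Resnick process is
$$\eta(x)=\bigvee_{i\ge1}U_i\,e^{W_i(x)-\delta(x)},$$
where the $U_i$ form a Poisson process with intensity $z^{-2}dz$ on $(0,\infty)$ and the $W_i$ are independent copies of $W$. It is stationary with unit Fréchet margins. With $\sigma(h)=\sqrt{2\delta(h)}$, its extremogram for $A=B=(1,\infty)$ is
$$\rho(h)=2\{1-\Phi(\sigma(h)/2)\}.$$
Here $\Phi$ is the standard normal distribution function, and $\varphi$ will denote its density.

We take $\delta=\theta\delta_0$, where $\delta_0$ is known and $\theta$ lies in a non-degenerate compact interval $\Theta\subset(0,\infty)$. Lower bounds for this model also hold in every larger model.

**Assumption 1.** We consider two classes of dependence functions; $|\cdot|$ is the Euclidean norm.

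(D1) $\delta_0(h)=\sum_i|R_ih|^{\alpha_i}$ is a finite sum with matrices $R_i$ and $\alpha_i\in(0,2)$, and $\delta_0(0,t)>0$ for $t\in\mathbb R^w\setminus\{0\}$.

(D2) $\delta_0(h)=|Rh|^\alpha$ with an invertible $d\times d$ matrix $R$ and $\alpha\in(0,2)$. In this case we write $H=\alpha/2$.

Models (I)–(III) in Section 5.3 of [BK] satisfy (D1) if their exponents are below 2, with $\theta$ a common factor of their coefficients $C_i$. The subclass (D2) allows for geometric anisotropy and time shifts, and it satisfies the growth condition imposed in [BK].

**Assumption 2.**

(1) The observation area is $\mathcal D=\mathcal F\times\mathcal I_n$, where $\mathcal F\subset[0,1]^q$ consists of $N$ stations and $\mathcal I_n=\{1,\dots,n\}^w$.

(2) There are thresholds $ue^{\lambda_j}$ with $u\ge1$ and $0=\lambda_0<\dots<\lambda_J\le\bar\lambda$, where $J\ge0$ and $\bar\lambda$ is a fixed constant. The data are
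$$\mathbf 1\{\eta(x)>ue^{\lambda_j}\},\qquad x\in\mathcal D,\quad 0\le j\le J.\tag{2.1}$$

We denote the law of (2.1) by $P_\theta$ and put $k=n^w/u$. The level $u$ corresponds to $m_n^d$ in [BK], and a network with rational coordinates becomes a subset of $\mathbb Z^q$ after a change of units. If $A,B\subset(1,\infty)$ are intervals whose finite endpoints are among the $e^{\lambda_j}$, the empirical extremogram is a function of (2.1). So is every GLSE, for all lags and weights and with or without bias correction.

**Definition 1 (Gain).** Let $g_j=\lambda_j-\lambda_{j-1}$ be the width of the $j$th band. Under (D2) define
$$\mathcal G=1+\sum_{j=1}^J\mathcal G_j,\qquad \mathcal G_j=\min\{Ng_j,\ g_j^{1-2q/\alpha}\}.$$
For $J=0$ set $\mathcal G=1$, also under (D1).

Throughout, $c$ and $K$ are positive constants that may change from line to line. They may depend on $\delta_0,q,w,\Theta,\bar\lambda$, but not on $\mathcal F$, $n$, $u$, $J$ or the $\lambda_j$.

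## 3 Lower bounds for estimators of the scale

We write $\mathrm h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The following theorem is proved in Appendix A.2.

**Theorem 1 (Information bound).** *Let Assumption 2 hold. Suppose either (D1) and $J=0$, or (D2) and $J\ge0$. Then*
$$\mathrm h^2(P_\theta,P_{\theta'})\le K\,k\,\mathcal G\,(\theta-\theta')^2,\qquad\theta,\theta'\in\Theta.$$

**Corollary 1.** *In the setting of Theorem 1 there is a constant $c_0>0$, with the same dependence as $K$, such that the following holds for estimators based on (2.1).*

*(a) If $k\ge1$, then every estimator satisfies*
$$\sup_{\theta\in\Theta}P_\theta\big(\sqrt{k\mathcal G}\,|\hat\theta-\theta|\ge c_0\big)\ge\tfrac14.$$

*(b) Fix $\mathcal F$ and the $\lambda_j$, and let $k\to\infty$ as $n\to\infty$. Suppose that $\sqrt k(\hat\theta_n-\theta)$ converges in law under $P_\theta$ to $\mathcal N(0,s^2(\theta))$ for every interior $\theta$. Then $s^2(\theta)\ge c_0^2/(4\mathcal G)$ for almost every $\theta$, and hence at every continuity point of $s^2$.*

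*Proof.* Choose $c_0$ so that $4Kc_0^2\le1/4$ and $2c_0$ is less than the length of $\Theta$. Put $\Delta=c_0(k\mathcal G)^{-1/2}$ and $f_n(\theta)=P_\theta(|\hat\theta_n-\theta|\ge\Delta)$. The total variation distance is at most $\mathrm h$, so
$$f_n(\theta)+f_n(\theta+2\Delta)\ge\tfrac12$$
whenever both arguments lie in $\Theta$. This gives (a).

In (b), $f_n$ converges pointwise and in $L^1$ to a function $f\le s^2\mathcal G/c_0^2$. Translations are continuous in $L^1$, so $f\ge1/4$ almost everywhere. ∎

**Remark 1.** (i) For fixed thresholds, $\mathcal G$ is bounded over all networks. Part (b) then gives a positive lower bound for the asymptotic variance of the GLSE that no choice of stations, lags or weights can remove. In models (I)–(III) with one threshold, it applies to the estimator of each $C_i$, since a fixed multiple of that estimator estimates $\theta$.

(ii) Thresholds can be too close together as well as too far apart. A very narrow band contains only about $Ng$ stations per extreme event. A wide band is crossed over distances of order $g^{2/\alpha}$, and finer spacing of the stations does not increase the bound. The two terms balance at $g=N^{-\alpha/(2q)}$, so that
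$$\mathcal G\le1+JN^{1-\alpha/(2q)}.\tag{3.1}$$

## 4 Weighted extremogram estimates attaining the bound

In this section we assume (D2), $q\le2$ and $\mathcal F=\{1/M,2/M,\dots,1\}^q$, so that $N=M^q$. Let $e_1,\dots,e_d$ be the unit vectors.

We start from a pilot estimator $\tilde\theta$. Fix one station $s$. Among the points $x=(s,t)$ with $x,x+e_d\in\mathcal D$, compute the relative frequency of $\{\eta(x)>u\ge\eta(x+e_d)\}$ and multiply it by $u$. Let $\tilde\theta\in\Theta$ be the least squares fit of $1-\rho_\theta(e_d)$ to this number.

If $J\ge1$, choose a band $j$ with maximal $\mathcal G_j$ and put
$$g=g_j,\qquad\varepsilon=\frac{\lceil Mg^{1/H}\rceil}{M},\qquad L=\Big\lceil\frac1{\min\{\alpha,2-\alpha\}}\Big\rceil .$$
Then
$$g\le\varepsilon^H,\qquad g\varepsilon^{-q}\le\mathcal G_j\le2^qg\varepsilon^{-q}.\tag{4.1}$$
Let $\varepsilon_0<1/(4L)$ be a small constant, fixed in the proof. If $J=0$, $\mathcal G_j\le1$ or $\varepsilon>\varepsilon_0$, then $\mathcal G\le K(J+1)$, and we set $\hat\theta=\tilde\theta$.

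Otherwise we use the lags $h_l=l\varepsilon e_1$. We count the visits to the band and the crossings of its two edges:
$$f_{x,0}(y)=\mathbf 1\{\lambda_{j-1}<y(x)\le\lambda_j\},$$
$$f_{x,l}(y)=\sum_{\pm}\ \sum_{\lambda\in\{\lambda_{j-1},\lambda_j\}}\mathbf 1\{y(x)>\lambda\ge y(x\pm h_l)\},\qquad1\le l\le L.$$
With $\mathbf f_x=(f_{x,0},\dots,f_{x,L})^\top$ and $\mathcal F^\circ=\{s\in\mathcal F:1/4\le s_1\le3/4\}$, let
$$\hat{\mathbf m}=\frac1{k|\mathcal F^\circ|}\sum_{x\in\mathcal F^\circ\times\mathcal I_n}\mathbf f_x\big(\log(\eta/u)\big).$$
This vector estimates $\mathbf m(\theta)$, whose components are
$$m_0=e^{-\lambda_{j-1}}-e^{-\lambda_j},\qquad m_l(\theta)=2(e^{-\lambda_{j-1}}+e^{-\lambda_j})\{1-\rho_\theta(h_l)\}.$$

Each count fluctuates with the area that an extreme event occupies near the band. The weights are chosen to cancel these common fluctuations. Define $\mathsf t_i$ and $\mathsf e_i\ne0$ by the power series
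$$\tanh(z/2)=\sum_{i\ge0}\mathsf t_iz^{2i+1},\qquad2\Phi(z/2)-1=\sum_{i\ge0}\mathsf e_iz^{2i+1}.$$
Let $c_1,\dots,c_L$ solve
$$2\mathsf e_i\sum_{l=1}^Lc_l\,\sigma(h_l)^{2i+1}=\mathsf t_i\,g^{2i+1},\qquad0\le i<1/\alpha,\tag{4.2}$$
$$\sum_{l=1}^Lc_l\,l^{H+i(2-\alpha)}=0,\qquad1\le i<1/(2-\alpha).\tag{4.3}$$
These are $L$ equations. In the unknowns $c_ll^H$ they form a Vandermonde system with nodes $l^{\min\{\alpha,2-\alpha\}}$. The solution is therefore unique and continuous in $\theta$, and (4.1) gives
$$|c_l|\le Kg\varepsilon^{-H}.\tag{4.4}$$

**Definition 2.** With $\mathbf c(\theta)=(-1,c_1,\dots,c_L)^\top$, set
$$\hat\theta=\tilde\theta+\frac{\mathbf c(\tilde\theta)^\top\{\hat{\mathbf m}-\mathbf m(\tilde\theta)\}}{\mathbf c(\tilde\theta)^\top\mathbf m'(\tilde\theta)}.$$
This is one Gauss-Newton step for least squares with weight matrix $\mathbf c(\tilde\theta)\mathbf c(\tilde\theta)^\top$.

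**Theorem 2 (Attainment).** *Let Assumption 2 and (D2) hold with $q\le2$ and the regular grid above. Keep $M$ and the $\lambda_j$ fixed. Let $n\to\infty$ with $n^w/u\to\infty$ and $n^w/u^3\to0$. Then, for every $z>0$,*
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}P_\theta\big(\sqrt{k\mathcal G}\,|\hat\theta-\theta|\ge z\big)\le\frac{K(J+1)}{z^2},$$
*where $K$ does not depend on $M$ or on the thresholds.*

The proof is given in Appendix A.3. The requirement $n^w/u^3\to0$ is the bias condition of [BK].

For bounded $J$, Corollary 1 and Theorem 2 show that the minimax error in this setting has the exact order $(k\mathcal G)^{-1/2}$. No other placement of the $N$ stations improves this order. By (3.1), the largest gain has order $N^{1-\alpha/(2q)}$, and one band of width $N^{-\alpha/(2q)}$ achieves it.

**Example 1.** Take planar stations, $\alpha=1$ and two thresholds $u$ and $ue^g$. Then $L=1$, and the squared minimax error has order
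$$\frac1{k\,(1+\min\{Ng,\ g^{-3}\})}.$$
For fixed $g$ it is of order $1/k$ for every $N$. For $g=N^{-1/4}$ it is of order $1/(kN^{3/4})$.

**Remark 2.** We do not prove attainment for $q\ge3$, nor with a constant independent of $J$. For the additive models in (D1), Theorem 1 is proved only for one threshold. Theorem 2 uses the known margins and the known shape $\delta_0$.

## A Appendix

### A.1 The exponent measure and a seminorm

For finite $\mathcal S\subset\mathbb R^d$ and any anchor $x\in\mathbb R^d$, put $Z=W-W(x)-\delta(\cdot-x)$ and
$$\nu(B)=\int_{\mathbb R}e^{-v}\,\mathbb P(v+Z\in B)\,dv,\qquad B\subset\mathbb R^{\mathcal S}.\tag{A.1}$$
This measure does not depend on the anchor (Kabluchko et al. 2009). The vector $\log(\eta/u)$ is the coordinatewise maximum of a Poisson process with intensity $\nu/u$.

For $f\in\mathbb R^{\mathcal S}$ define
$$|f|_{\mathcal S}=\sup\Big\{\sum_xz_xf(x):\ \sum_xz_x=0,\ \operatorname{Var}\sum_xz_xW(x)\le1\Big\}.$$
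Under (D2), the spectral representation of $W$ gives, for $\sum z_x=0$ and $\hat z(\omega)=\sum z_xe^{\mathrm i\omega\cdot x}$,
$$\operatorname{Var}\sum_xz_xW(x)\ge c\int_{\mathbb R^d}|\hat z(\omega)|^2|\omega|^{-d-\alpha}d\omega.\tag{A.2}$$

**Lemma A.1.** *(a) Assume (D2). If $\mathcal S\subset\mathbb R^q\times\mathcal I_n$ and $f(s,t)=f_t(s)$ with $f_t\in C_c^\infty(\mathbb R^q)$, then*
$$|f|_{\mathcal S}^2\le K\sum_t\int_{\mathbb R^q}|\hat f_t(\omega)|^2(1+|\omega|)^{q+\alpha}d\omega.$$
*(b) Assume (D1). For $x\in\mathcal S$ we have $|\delta(\cdot-x)|_{\mathcal S}\le K(1+\operatorname{diam}\mathcal S)$.*

*Proof.* (a) Write $\hat z(\omega,\omega')=\sum_t\hat z_t(\omega)e^{\mathrm i\omega'\cdot t}$. In (A.2) restrict $\omega'$ to $[-\pi b,\pi b]^w$ with $b=\lceil1+|\omega|\rceil$. By Parseval's identity the variance is at least
$$c\sum_t\int|\hat z_t(\omega)|^2(1+|\omega|)^{-q-\alpha}d\omega.$$
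Fourier inversion and the Cauchy-Schwarz inequality give the claim.

(b) The field $W$ is a sum of independent fields, one for each term of $\delta_0$. By the triangle inequality and a linear change of variables, it suffices to treat $\delta(h)=\theta|h|^\alpha$.

Let $r=1+\operatorname{diam}\mathcal S$ and $x'=x+3re_1$. Up to an additive constant, $\delta(\cdot-x)-\delta(\cdot-x')$ is the covariance of $W(\cdot)$ with $W(x')-W(x)$. Its squared seminorm is thus at most $2\delta(x'-x)\le Kr^\alpha$.

On $\mathcal S$ we have $\delta(\cdot-x')=\theta r^\alpha f((\cdot-x)/r)$ for a fixed $f\in C_c^\infty$. By (A.2), Cauchy-Schwarz and scaling, its squared seminorm is also at most $Kr^\alpha$. ∎

### A.2 Proof of Theorem 1

Let $T(y)=(\sum_j\mathbf 1\{y_x>\lambda_j\})_{x\in\mathcal D}$ be the pattern of $y$, and put $\mu_\theta(\pi)=\nu(T=\pi)$ for patterns $\pi\ne0$. The map $T$ commutes with maxima. Hence the data are a function of independent Poisson counts with means $\mu_\theta(\pi)/u$, and
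$$\mathrm h^2(P_\theta,P_{\theta'})\le u^{-1}\sum_{\pi\ne0}\Big(\sqrt{\mu_\theta(\pi)}-\sqrt{\mu_{\theta'}(\pi)}\Big)^2.$$
Write $\|a\|_\mu^2=\sum_{\pi\ne0}a(\pi)^2/\mu_\theta(\pi)$. Patterns of measure zero are omitted. They do not occur under (D2), and for $J=0$ they do not depend on $\theta$, by (A.4) below. After integrating the derivative of $\sqrt{\mu_\theta}$, it suffices to prove
$$\|\partial_\theta\mu_\theta\|_\mu^2\le Kn^w\mathcal G.\tag{A.3}$$
The law $P_\theta$ is continuous in the positions of the stations, so we may assume that they have dyadic coordinates.

We split a change of scale into a change of measure and a movement of the thresholds.

**Part I: The change of measure.** Take the exponent measure for $\beta^2\delta$, and let $\nu^\beta$ be its image under $y\mapsto y/\beta$. It has the form (A.1) with level density $\beta e^{-\beta v}$ and with $Z$ replaced by $W-W(x)-\beta\delta(\cdot-x)$.

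Let $x\in\mathcal D$. By Lemma A.1(b), the span of the increments of $W$ on $\mathcal D$ contains a variable $\zeta$ with $\operatorname{Cov}[\zeta,W(x')-W(x)]=\delta(x'-x)$ for all $x'\in\mathcal D$. The Gaussian shift formula gives
$$\frac{d\nu^\beta}{d\nu}=\beta\exp\Big\{-(\beta-1)(v+\zeta)-\tfrac12(\beta-1)^2\operatorname{Var}\zeta\Big\}.\tag{A.4}$$
The derivative at $\beta=1$ is $S=1-v-\zeta$. As a function of $y$ it does not depend on the anchor. Put $a_0(\pi)=\int_{\{T=\pi\}}S\,d\nu$.

**Lemma A.2.** *Under (D1), $\|a_0\|_\mu^2\le Kn^w$.*

*Proof.* Let $A_t=\{\max_{s\in\mathcal F}y(s,t)>0\}$, and let $\mathbb P_t$ be $\nu$ conditioned on $A_t$. The events $A_t$ are determined by $T$ and cover $\{T\ne0\}$. Hence
$$\|a_0\|_\mu^2\le\sum_{t\in\mathcal I_n}\nu(A_t)\,\mathbb E_t\big[\mathbb E_t[S\mid T]^2\big].$$
We show that each summand is at most $K$.

Fix $t$ and an anchor $x=(s_0,t)\in\mathcal D$. Let $O_{t'}$ be the oscillation of $W$ on $[0,1]^q\times\{t'\}$. Its law does not depend on $t'$, and it has all exponential moments by Fernique's theorem. Put $M_{t'}=\max_{s\in\mathcal F}Z(s,t')$. Then $0\le M_t\le O_t$, so $1\le\nu(A_t)=\mathbb Ee^{M_t}\le K$.

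Let $D=\delta(0,t'-t)$. The triangle inequality for $\sqrt\delta$ gives
$$M_{t'}\le W(s_0,t')-W(x)+O_{t'}-0.9D+K.$$
Hölder's inequality with exponents $3/2,6,6$ then yields
$$\nu(A_t\cap A_{t'})\le\mathbb Ee^{(M_t+M_{t'})/2}\le Ke^{3D/8-0.45D}\le Ke^{-c|t-t'|^{\min_i\alpha_i}}.\tag{A.5}$$

Let $\mathcal D_i=\{(s,t')\in\mathcal D:|t'-t|_\infty\le i\}$, and let $\zeta_i$ be the projection of $\zeta$ onto the span of the increments on $\mathcal D_i$. Lemma A.1(b) gives $\operatorname{Var}\zeta_i\le K(1+i)^2$. With $\Delta_i=\zeta_i-\zeta_{i-1}$ we have
$$S=(1-v-\zeta_0)-\sum_{i\ge1}\Delta_i.$$
The first term has second moment at most $K\,\mathbb E[e^{M_t}(1+M_t^2+\zeta_0^2)]\le K$ under $\mathbb P_t$.

For $i\ge1$, let $\mathcal A$ be generated by $y|_{\mathcal D_{i-1}}$, and let $E$ be the event of an exceedance outside $\mathcal D_{i-1}$. Under $\mathbb P_t$, the variable $\Delta_i$ is centred normal and independent of $\mathcal A$. The pattern $T$ can be recovered from $\mathcal A$, $\mathbf 1_E$ and $y\mathbf 1_E$. Conditioning on this larger $\sigma$-field gives
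$$\mathbb E_t\big[\mathbb E_t[\Delta_i\mid T]^2\big]\le\mathbb E_t[\Delta_i^2\mathbf 1_E]+\mathbb E_t\frac{\operatorname{Cov}_t[\Delta_i,\mathbf 1_{E^c}\mid\mathcal A]^2}{\mathbb P_t(E^c\mid\mathcal A)}.$$
By Cauchy-Schwarz the right side is at most $3\operatorname{Var}[\Delta_i]\,\mathbb P_t(E)^{1/2}$. By (A.5), $\mathbb P_t(E)$ decreases faster than any power of $i$. Minkowski's inequality completes the proof. ∎

For $J=0$ we have $\mu_{\beta^2\theta}(\pi)=\nu^\beta(T=\pi)$. Thus $2\theta\,\partial_\theta\mu_\theta=a_0$, and (A.3) follows. From now on we assume (D2).

**Part II: Moving the thresholds.** For $\mathcal B\subset\{1,\dots,J\}$, let $\partial_{\mathcal B}\mu$ be the derivative of $\mu_\theta$ when each $\lambda_j$ moves with velocity
$$b_j=\sum_{i\in\mathcal B,\ i\le j}g_i.$$
The quantity $\mu_{\beta^2\theta}(\pi)$ is the $\nu^\beta$-measure of the pattern $\pi$ for the thresholds $\lambda_j/\beta$. Therefore
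$$2\theta\,\partial_\theta\mu_\theta=a_0-\partial_{\mathcal B}\mu-\partial_{\mathcal B^c}\mu.\tag{A.6}$$

To justify the differentiation, note that $\nu$ has a density $p$ on $\mathbb R^{\mathcal S}$ for every finite $\mathcal S$. It equals $e^{-y_x}$ times a non-degenerate normal density of the differences $y_{x'}-y_x$. On $\{\max y\ge0\}$, this density and its derivatives decay exponentially in $|y|$. The same holds for $\nu^\beta$, locally uniformly in $\beta$. The form of $p$ also shows that the Hessian of $-\log p$ is the quadratic form $|\cdot|_{\mathcal S}^2$.

**Lemma A.3.** *Let $\mathcal S\supset\mathcal D$ be finite. Let $V:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S}$ be smooth and bounded, with bounded first and second derivatives. Suppose that $V_x(y)=0$ if $y_x\le0$, and that $V_x(y)=b_j$ if $x\in\mathcal D$ and $y_x=\lambda_j$. Then*
$$\|\partial_{\mathcal B}\mu\|_\mu^2\le\int|V|_{\mathcal S}^2\,d\nu+\int\sum_{x,x'}\partial_xV_{x'}\,\partial_{x'}V_x\,d\nu.\tag{A.7}$$

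*Proof.* Put $U=\operatorname{div}(pV)/p$. On each face of the box $\{T=\pi\}$, the normal component of $V$ is the velocity of that face. The divergence theorem gives $\partial_{\mathcal B}\mu(\pi)=\int_{\{T=\pi\}}U\,d\nu$, so $\|\partial_{\mathcal B}\mu\|_\mu^2\le\int U^2d\nu$. Integration by parts gives
$$\int U^2p=-\int p\,V\cdot\nabla U=\int|V|_{\mathcal S}^2\,p-\sum_{x,x'}\int V_x\,\partial_{x'}(p\,\partial_xV_{x'}).$$
A second integration by parts yields (A.7). ∎

We call the two terms in (A.7) the energy and the trace. Fix a smooth non-decreasing function $\phi$ that equals 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$, and put
$$\phi_j(a)=g_j\,\phi\big((a-\lambda_{j-1})/g_j\big).$$

**Lemma A.4.** *For every $\mathcal B$, $\|\partial_{\mathcal B}\mu\|_\mu^2\le Kn^wN\sum_{j\in\mathcal B}g_j$.*

*Proof.* Take $\mathcal S=\mathcal D$ and $V_x=F(y_x)$ with $F=\sum_{j\in\mathcal B}\phi_j$. The trace equals $|\mathcal D|\mathcal E$, where
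$$\mathcal E=\int F'(a)^2e^{-a}da\le K\sum_{j\in\mathcal B}g_j.$$

For $x\ne x'$ and $\delta=\delta(x-x')$, the $\nu$-density of $(y_x,y_{x'})$ at $(a,a')$ is
$$e^{-(a+a')/2-\delta/4}\,(4\pi\delta)^{-1/2}e^{-(a-a')^2/(4\delta)}.$$
Put $f(a)=F(a)e^{-a/2}$. Plancherel's theorem gives, also for $x=x'$,
$$\int V_xV_{x'}\,d\nu=\frac1{2\pi}\int|\hat f(r)|^2e^{-(r^2+1/4)\delta(x-x')}dr.$$
Since $f'+f/2=F'e^{-a/2}$, it also gives $(2\pi)^{-1}\int|\hat f(r)|^2(r^2+1/4)\,dr=\mathcal E$.

The rotation invariant $\alpha$-stable density on $\mathbb R^d$ is bounded by $K|\omega|^{-d-\alpha}$ (Blumenthal and Getoor 1960, Theorem 2.1). By scaling, $e^{-\tau\delta}$ is the Fourier transform of a density bounded by $K\tau|\omega|^{-d-\alpha}$, for every $\tau>0$. Together with (A.2) this gives, for $\sum z_x=0$,
$$\int\Big(\sum_xz_xV_x\Big)^2d\nu\le K\mathcal E\operatorname{Var}\sum_xz_xW(x).$$
Sum this over a basis of such vectors $z$ that is orthonormal for the variance. The energy is then at most $K|\mathcal D|\mathcal E$. ∎

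For a bound that does not involve $N$, we replace $y$ by a smooth approximation. Its error is at most $g_j/4$ for every $y$, so the boundary conditions of Lemma A.3 still hold exactly.

**Lemma A.5.** *For every $\mathcal B$, $\|\partial_{\mathcal B}\mu\|_\mu^2\le Kn^w\sum_{j\in\mathcal B}g_j^{1-q/H}$.*

*Proof.* All sums over $j$ run over $\mathcal B$.

*Step 1: The vector field.* Let $m_j$ be the least integer $m\ge0$ with $2^{-mH}\le g_j$, and put $r_j=2^{-m_j}$. Then $r_j^H\le g_j\le Kr_j^H$.

Let $Q=[-1,2]^q$ and $G_m=Q\cap2^{-m}\mathbb Z^q$, with $G_{-1}=\emptyset$. Choose $m^*\ge\max m_j$ such that $\mathcal F\subset G_{m^*}$, and take $\mathcal S=G_{m^*}\times\mathcal I_n$. We define $V$ separately on each slice $G_{m^*}\times\{t\}$ and suppress $t$.

Choose $0\le\psi\in C_c^\infty((-1,1)^q)$ whose integer translates sum to 1. For $s\in Q$ put
$$I_my(s)=\sum_{z\in G_m}y(z)\,\psi(2^m(s-z)),\qquad d_m=I_my-I_{m-1}y,\qquad\bar y=I_{m^*}y.$$
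The operator $I_m$ preserves constants, and $I_my=y$ on $G_m$.

Let $\chi$ be smooth, with $\chi(a)=0$ for $|a|\le1/2$, $\chi(a)=a$ for $|a|\ge1$, and $|\chi(a)-a|\le1$ everywhere. Put $\tau_{jm}=cg_j2^{-(m-m_j)H/2}$, with $c$ so small that $\sum_{m>m_j}\tau_{jm}\le g_j/4$. Define
$$y^{(j)}=I_{m_j}y+\sum_{m=m_j+1}^{m^*}\tau_{jm}\,\chi(d_m/\tau_{jm}),\qquad F_j=\phi_j(y^{(j)}).$$
Then $|y^{(j)}-\bar y|\le g_j/4$, and consequently
$$F_j(s)=0\ \text{ if }\ \bar y(s)\le\lambda_{j-1},\qquad F_j(s)=g_j\ \text{ if }\ \bar y(s)\ge\lambda_j.\tag{A.8}$$
In both cases all derivatives of $\phi_j$ vanish at $y^{(j)}(s)$. At each $s$, therefore, at most one band contributes to a derivative of $\sum_jF_j$, whether it is taken in $s$ or in $y$.

Take a smooth $\kappa:\mathbb R^q\to[0,1]$ that is supported in the interior of $Q$ and equals 1 on $[0,1]^q$. By (A.8), the field $V_s=\kappa(s)\sum_jF_j(s)$ satisfies the assumptions of Lemma A.3.

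*Step 2: Moment estimates.* Anchor (A.1) in the slice, so that $y=v+Z$ and $y^{(j)}=v+Z^{(j)}$. The variable $Z^*=\sup_Q|Z|$ has all exponential moments. For each fixed $b\ge1$ we have $\|Z(s)-Z(s')\|_{L^b}\le K|s-s'|^H$ on $Q$. It follows that
$$\|\nabla^ld_m(s)\|_{L^b}\le K2^{m(l-H)}\quad(l\ge0),\qquad\|\nabla^lI_mZ(s)\|_{L^b}\le K2^{m(l-H)}\quad(l\ge1).$$
Since $2^{-mH}/\tau_{jm}\le K2^{-(m-m_j)H/2}$, Markov's inequality gives, for each fixed $b$,
$$\mathbb P(|d_m(s)|\ge\tau_{jm}/2)\le K2^{-b(m-m_j)},\qquad m>m_j.\tag{A.9}$$

The derivatives of $\tau_{jm}\chi(d_m/\tau_{jm})$ vanish outside the event in (A.9). By the chain rule and Hölder's inequality, those of order $l\ge1$ have $L^b$-norm at most $Kg_j2^{ml}2^{-(l+1)(m-m_j)}$. Summation over $m$ gives $\|\nabla^lZ^{(j)}(s)\|_{L^b}\le Kg_jr_j^{-l}$. Moreover,
$$\int\mathbf 1\{\lambda_{j-1}\le v+Z^{(j)}(s)\le\lambda_j\}\,e^{-v}dv\le Kg_je^{Z^*}.\tag{A.10}$$
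Since $|\phi_j^{(i)}|\le Kg_j^{1-i}$, the chain rule now yields
$$\int|\nabla^lF_j(s)|^2d\nu\le Kg_j^3r_j^{-2l},\qquad1\le l\le q+1.\tag{A.11}$$
Finally, $0\le F_j(s)\le g_j\mathbf 1\{\bar y(s)>0\}$. For any subcollection of the bands this gives
$$\int\Big(\sum F_j(s)\Big)^2d\nu\le K\sum g_j.\tag{A.12}$$

*Step 3: The trace.* If $s\in G_m\setminus G_{m-1}$, then $V_s$ depends only on $y(s)$ and $y|_{G_{m-1}}$. The Jacobian of $V$ is thus triangular, and the trace of one slice is $\sum_s\int(\partial_sV_s)^2d\nu$.

For such $s$, the derivative of $y^{(j)}(s)$ with respect to $y(s)$ is 1 if $m\le m_j$, and $\chi'(d_m(s)/\tau_{jm})$ otherwise. By (A.9) and (A.10), the trace of one slice is at most
$$K\sum_jg_j\sum_{m\ge0}2^{mq}\,2^{-(q+1)(m-m_j)_+}\le K\sum_jg_jr_j^{-q}.$$

*Step 4: The energy.* Let $f=\kappa\sum_jF_j$, $l=q+1$ and $\Delta_hf=f(\cdot+h)-f$. By Lemma A.1(a) and Plancherel's theorem, one slice contributes at most a constant times the $\nu$-integral of
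$$\|f\|_2^2+\int_{|h|\le1}\|\Delta_h^lf\|_2^2\,|h|^{-2q-\alpha}dh.\tag{A.13}$$
The first term is controlled by (A.12). For given $h$, write $f=f_1+f_2$, where $f_1$ contains the bands with $r_j\ge|h|$ and $f_2$ the others.

For $f_1$ we use (A.11), (A.12) and the fact that the derivatives of different $F_j$ have disjoint supports. This gives
$$\int\|\Delta_h^lf_1\|_2^2\,d\nu\le K|h|^{2l}\sum_{r_j\ge|h|}g_jr_j^{\alpha-2l}.\tag{A.14}$$

For $f_2$, let $s,s+h\in Q$ and $X=|\bar y(s+h)-\bar y(s)|$. By (A.8), the increment of $\sum_{r_j<|h|}F_j$ is bounded in absolute value by
$$\Gamma=\sum_{r_j<|h|}g_j\,\mathbf 1\big\{[\lambda_{j-1},\lambda_j]\text{ meets the interval between }\bar y(s)\text{ and }\bar y(s+h)\big\}.$$
The bands do not overlap, so $\Gamma\le X+K|h|^H$. The integral of the $j$th indicator against $e^{-v}dv$ is at most $e^{Z^*}(X+g_j)$. If the sum is not empty, then $|h|>2^{-m^*}$, so $\|X\|_{L^4}\le K|h|^H$. Hence
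$$\int\Gamma^2d\nu\le K|h|^\alpha\sum_{r_j<|h|}g_j.$$
The increments of $\kappa$, including those for which one point lies outside $Q$, add at most $K|h|^2\sum_{r_j<|h|}g_j$ by (A.12). Therefore
$$\int\|\Delta_h^lf_2\|_2^2\,d\nu\le K\int\|\Delta_hf_2\|_2^2\,d\nu\le K|h|^\alpha\sum_{r_j<|h|}g_j.\tag{A.15}$$

Inserting (A.14) and (A.15) in (A.13) gives $K\sum_jg_jr_j^{-q}$. Summation over the $n^w$ slices proves the lemma. ∎

To finish the proof of Theorem 1, take $\mathcal B=\{j:Ng_j\le g_j^{1-q/H}\}$ in (A.6). Apply Lemma A.2 to $a_0$, Lemma A.4 to $\mathcal B$ and Lemma A.5 to $\mathcal B^c$. This proves (A.3). ∎

### A.3 Proof of Theorem 2

**Part I: Decay of the covariances.**

**Lemma A.6.** *Let $\Xi_x=\mathbf c(\theta)^\top\mathbf f_x$, $\varepsilon\le\varepsilon_0$ and $r=|x-x'|$. Then*
$$\Big|\int\Xi_x\Xi_{x'}\,d\nu\Big|\le Kg\,(1+r/\varepsilon)^{-2-H}e^{-cr^\alpha}.$$

*Proof.* A shift of all levels multiplies $\nu$ by a factor that is controlled by $\bar\lambda$. We may therefore take the band to be $(-g/2,g/2]$. Put $\gamma=g\varepsilon^{-H}\le1$.

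Each crossing event has measure at most $K\varepsilon^H$. By (4.4),
$$\int\Xi_x^2\,d\nu\le K(g+\gamma^2\varepsilon^H)\le Kg.$$
Cauchy-Schwarz proves the claim for bounded $r/\varepsilon$. From now on, $\varepsilon/r$ is below a small constant.

*Step 1: The four-point density.* Consider the pair $x,x+h_l$ with $0<|l|\le L$. Put
$$\sigma=\sigma(h_l),\qquad z=\frac{y(x)+y(x+h_l)}2,\qquad\xi=\frac{y(x)-y(x+h_l)}\sigma.$$
Up to a null set, a crossing of $\lambda$ is the event $|z-\lambda|<\sigma\xi/2$. We let $l=0$ stand for the band term; then $z=y(x)$, $\sigma=0$, and $\xi$ is an auxiliary independent standard normal variable. Primed symbols refer to the pair $x',x'+h_{l'}$.

There are four values of $\delta$ between the two pairs. Let $D_{00}$ be their average. Define $D_{10}$ by replacing the average over the first pair with the difference divided by $\sigma$. Define $D_{01}$ in the same way for the second pair, and $D_{11}$ for both. For $l=0$ set $D_{10}=D_{11}=0$, and correspondingly for $l'=0$.

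If $\sum_ia_i=1$, then $\mathbb E\exp\sum_ia_iZ(x_i)=\exp\{-\sum_{i<i'}a_ia_{i'}\delta(x_i-x_{i'})\}$. Apply this with the coefficients $\omega/2\pm\zeta/\sigma$ and $\omega'/2\pm\zeta'/\sigma'$, where $\omega+\omega'=1$. The exponent is
$$\Lambda=\frac{\zeta^2+\zeta'^2}2-\frac{\omega^2\sigma^2+\omega'^2\sigma'^2}8-\omega\omega'D_{00}-\zeta\omega'D_{10}-\omega\zeta'D_{01}-\zeta\zeta'D_{11}.$$

Change variables from $v$ to $z$ in (A.1). The $\nu$-density $p_{ll'}$ of $(z,\xi,z',\xi')$ is then $e^{-z-\sigma^2/8}$ times a normal density evaluated at $(\xi,z'-z,\xi')$. Its mean and covariance matrix are
$$\begin{pmatrix}0\\ \sigma^2/4-D_{00}\\-D_{01}\end{pmatrix},\qquad\begin{pmatrix}1&-D_{10}&-D_{11}\\-D_{10}&2D_{00}-(\sigma^2+\sigma'^2)/4&D_{01}\\-D_{11}&D_{01}&1\end{pmatrix}.\tag{A.16}$$
Equivalently, $p_{ll'}$ is $(2\pi)^{-3}$ times the integral of $\exp\{\Lambda-\omega z-\omega'z'-\zeta\xi-\zeta'\xi'\}$ over $\operatorname{Re}\omega=1/2$ and imaginary $\zeta,\zeta'$.

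The two formulas agree for all values of $\sigma,\sigma'$ and the $D$'s that make the matrix positive definite. The second formula shows three facts:

- the density is symmetric in the roles of the two pairs;
- it satisfies $\partial p_{ll'}/\partial(\sigma^2)=-\tfrac18\partial_z^2p_{ll'}$;
- if $D_{10}=D_{11}=0$, it depends on $\xi$ only through the factor $\varphi(\xi)$.

*Step 2: Smooth parametrisation.* Put
$$a=a'=(\varepsilon/r)^H,\qquad b=b'=(\varepsilon/r)^{1-H},\tag{A.17}$$
so that $h_l=rlab\,e_1$ and $g=r^H\gamma a$. Let $\kappa_l=\sigma(le_1)$, $b_l=\operatorname{sgn}(l)|l|^{1-H}b$ and $b'_{l'}=\operatorname{sgn}(l')|l'|^{1-H}b'$. The function $\delta$ is homogeneous, and it is smooth away from 0. Writing differences as integrals of derivatives, we obtain
$$\sigma=r^H\kappa_la,\qquad\sigma'=r^H\kappa_{l'}a',$$
$$D_{00}=r^{2H}d_{00},\quad D_{10}=r^Hb_l\,d_{10},\quad D_{01}=r^Hb'_{l'}\,d_{01},\quad D_{11}=b_lb'_{l'}\,d_{11}.$$
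Each $d_{ii'}$ is a smooth function of $(lab,l'a'b')$ near the origin, with no other dependence on $l,l'$. Its derivatives are bounded uniformly in $\theta$ and in the direction of $x-x'$. Also $d_*:=d_{00}(0,0)\in[c,K]$.

We now use these formulas to define $p_{ll'}$ for free parameters $(a,b,a',b')\in[0,c_*]^4$, where $c_*$ is a small constant. Put
$$\Upsilon_0(\bar z,\xi)=-\mathbf 1\{|\bar z|<\gamma/2\},\qquad\Upsilon_l(\bar z,\xi)=c_{|l|}\sum_\pm\mathbf 1\{|\bar z\pm\gamma/2|<\kappa_l\xi/2\}\quad(l\ne0),$$
and
$$G(a,b,a',b')=\sum_{|l|,|l'|\le L}\int\Upsilon_l(\bar z,\xi)\Upsilon_{l'}(\bar z',\xi')\,r^Hp_{ll'}(r^Ha\bar z,\xi,r^Ha'\bar z',\xi')\,d\bar z\,d\xi\,d\bar z'd\xi'.$$
At the values (A.17) we have $\int\Xi_x\Xi_{x'}\,d\nu=r^Haa'G$.

By (A.16), the factor $r^Hp_{ll'}$ equals $e^{-r^Ha\bar z-\sigma^2/8}$ times a normal density at $(\xi,a'\bar z'-a\bar z,\xi')$. Its covariance matrix is within $Kc_*$ of $\operatorname{diag}(1,2d_*,1)$, and its mean is within $Kc_*r^H$ of $(0,-d_*r^H,0)$. On the domain of integration, $|\bar z|\le K(1+|\xi|)$ and $|\bar z'|\le K(1+|\xi'|)$.

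For small $c_*$, this factor and its parameter derivatives of any fixed order are therefore bounded by $K\exp\{-c(\xi^2+\xi'^2+r^\alpha)\}$. Since $\int|\Upsilon_l|\,d\bar z\le K\gamma(1+|\xi|)$, we get, for every fixed $m$,
$$\|G\|_{C^m}\le K\gamma^2e^{-cr^\alpha}.\tag{A.18}$$

*Step 3: Cancellation.* Fix $(a',b')$. We claim that the Taylor coefficient of $a^ib^{i'}$ in $G$ vanishes whenever $iH+i'(1-H)<1$. Every such monomial has $i=0$ or $i'=0$, so it suffices to examine the two axes.

Let $b=0$. Then $D_{10}=D_{11}=0$, and $D_{00},D_{01}$ do not depend on $a$ or $l$. After summation and integration over the primed variables, the density becomes $\varphi(\xi)f(z,\sigma^2)$. Here $f$ does not depend on $l$ and satisfies $\partial_{\sigma^2}f=-\tfrac18\partial_z^2f$.

Each Taylor coefficient of $G(a,0,a',b')$ is thus a finite linear combination of the derivatives $\partial_z^mf(0,0)$, with coefficients that do not depend on $f$. To identify these coefficients, substitute the solutions $f=e^{\omega z-\omega^2\sigma^2/8}$, $\omega\in\mathbb R$. For them,
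$$\int_0^\infty\varphi(\xi)\int_{|z-\lambda|<\sigma\xi/2}f\,dz\,d\xi=e^{\omega\lambda}\,\frac{2\Phi(\omega\sigma/2)-1}\omega.$$
With $\tau=\omega r^Ha$, the resulting value of $G$ is
$$\frac{2\cosh(\gamma\tau/2)}\tau\Big[2\sum_{l=1}^Lc_l\{2\Phi(\kappa_l\tau/2)-1\}-\tanh(\gamma\tau/2)\Big].$$
By (4.2) this is $O(\tau^{2\lceil1/\alpha\rceil})$. Since $\omega$ is arbitrary, the linear combination belonging to $a^i$ is identically zero whenever $iH<1$.

Now let $a=0$. The term $l=0$ does not depend on $b$. A term with $l\ne0$ has the form $c_{|l|}\kappa_l\Psi(b_l)$, with one smooth function $\Psi$ for all $l$. Odd powers of $b$ cancel between $l$ and $-l$. The power $b^{2i}$, $i\ge1$, carries the factor $\sum_{l\ge1}c_ll^{H+i(2-\alpha)}$, which vanishes by (4.3) if $2i(1-H)<1$. The constant term was treated with $b=0$. This proves the claim, and by symmetry the claim also holds for $(a',b')$.

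Let $\mathsf T$ be the Taylor operator in $(a,b)$ that retains the monomials with $iH+i'(1-H)<1$. Let $\mathsf T'$ be its counterpart in $(a',b')$. We have shown that $G=(1-\mathsf T)(1-\mathsf T')G$. At the values (A.17), Taylor's theorem gives $|(1-\mathsf T)F|\le K\|F\|_{C^m}\,\varepsilon/r$ for any smooth $F$, provided $m\min\{H,1-H\}\ge1$. We apply this in both pairs of variables and use (A.18). This gives
$$\Big|\int\Xi_x\Xi_{x'}\,d\nu\Big|\le Kr^H(\varepsilon/r)^{2H+2}\gamma^2e^{-cr^\alpha}=K\gamma g\,(\varepsilon/r)^{2+H}e^{-cr^\alpha}.\qquad∎$$

**Part II: The error of the estimator.** In this part, $O(\cdot)$ and $o(\cdot)$ are uniform in $\theta$ but may depend on the fixed grid and thresholds.

Let $f$ be a function of the pattern on a fixed finite set, and suppose it vanishes on the zero pattern. Two or more Poisson points exceed level 0 on that set with probability $O(u^{-2})$. Hence
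$$\mathbb Ef(\log(\eta/u))=u^{-1}\int f\,d\nu+O(u^{-2}).\tag{A.19}$$

Furthermore, $f(\log(\eta/u))$ is a linear combination of indicators that no Poisson point falls in a set $B$, where $B$ requires an exceedance on that finite set. The covariance of two such indicators is
$$e^{-\nu(B\cup B')/u}\big(1-e^{-\nu(B\cap B')/u}\big)\le\nu(B\cap B')/u.$$
Here $\nu(B\cap B')$ is at most the sum of $\rho(x-x')$ over the two finite sets. This bound is summable over shifts in $\mathbb Z^w$.

For the pilot frequency, these facts give variance at most $K/k$ and bias $O(1/u)=o(k^{-1/2})$. The derivative of $1-\rho_\theta(e_d)$ in $\theta$ is at least $c$. Therefore
$$\limsup_{n\to\infty}\ \sup_\theta\ k\,\mathbb E(\tilde\theta-\theta)^2\le K.$$
This proves the theorem in the cases where $\hat\theta=\tilde\theta$.

In the remaining case the same facts give $\mathbb E\hat{\mathbf m}=\mathbf m(\theta)+o(k^{-1/2})$ and $\hat{\mathbf m}-\mathbf m(\theta)=O_P(k^{-1/2})$. We apply (A.19) to products and use dominated convergence to get
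$$k\operatorname{Var}[\mathbf c(\theta)^\top\hat{\mathbf m}]=\frac1{|\mathcal F^\circ|^2}\sum_{s,s'\in\mathcal F^\circ}\ \sum_{t\in\mathbb Z^w}\int\Xi_{(s,0)}\Xi_{(s',t)}\,d\nu+o(1).$$

Fix $s$ and apply Lemma A.6. Since $2+H>q$ and $M\varepsilon\ge1$, the terms with $t=0$ sum to at most $Kg(M\varepsilon)^q$. The terms with $t\ne0$ sum to at most $KgN\varepsilon^{2+H}$. As $|\mathcal F^\circ|\ge N/4$, it follows that
$$k\operatorname{Var}[\mathbf c(\theta)^\top\hat{\mathbf m}]\le Kg\varepsilon^q+o(1).\tag{A.20}$$

Next,
$$\mathbf c(\theta)^\top\mathbf m'(\theta)=\frac{e^{-\lambda_{j-1}}+e^{-\lambda_j}}\theta\sum_{l=1}^Lc_l\,\sigma(h_l)\,\varphi(\sigma(h_l)/2).$$
By (4.2) with $i=0$ and by (4.4), the sum differs from $g/4$ by at most $Kg\varepsilon^\alpha$. We fix $\varepsilon_0$ so small that $\mathbf c^\top\mathbf m'\ge cg$ on $\Theta$.

A Taylor expansion of $\mathbf m$ in Definition 2 now gives
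$$\hat\theta-\theta=\frac{\mathbf c(\theta)^\top(\hat{\mathbf m}-\mathbb E\hat{\mathbf m})}{\mathbf c(\theta)^\top\mathbf m'(\theta)}+o_P(k^{-1/2}).$$
By (A.20) and (4.1), $k$ times the variance of the leading term is asymptotically at most $K\varepsilon^q/g\le K/\mathcal G_j$. Since $\mathcal G\le(J+1)\mathcal G_j$, Chebyshev's inequality completes the proof. ∎
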